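# Precision-Recall Curves from Logarithmically Many Negatives: Weakly Dependent Markov Fields and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precision-Recall (PR) curve is most useful when the prevalence $p$ of positive instances is very small. Without assumptions, estimating it then takes on the order of $1/p$ negative instances. We prove that order $\log(1/p)$ is enough, for every fixed scoring function and in every dimension, if the negative class is a weakly dependent Markov random field. The graph must be known and of bounded degree, and the conditional probabilities bounded below, but the interactions are unknown. With $n$ negatives and $m$ positives, the minimax sup norm error away from zero recall is of order $\sqrt{\log(1/p)/n}+1/\sqrt m$. It is attained by a bootstrap that grafts observations onto one another, for which we establish a dimension-free hypercontractive inequality. For Ising models, the gain holds below the tree uniqueness threshold. Above it, in the worst case over graphs, no estimator improves on the rate of the empirical PR curve. For Gaussian negatives with unknown mean and covariance, the required order is $\log^2(1/p)$.

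## 1. Introduction

A detector of fraud, intrusions or a rare disease is often tested on a roughly balanced sample, and then used on a population where the proportion $p$ of positives is minute. Its precision in that population depends on false positive rates of order $p$ (Axelsson, 2000). If $p=10^{-6}$ and the test set holds ten thousand negatives, the errors that determine the Precision-Recall (PR) curve will typically never have been observed.

The statistical theory of the empirical PR curve was developed by Clémençon & Vayatis (2009), for fixed $p$. To cope with very unequal classes, they proposed a bootstrap that draws from a smoothed, rebalanced distribution and then corrects for the prevalence. Their resampling serves to calibrate confidence bands. It raises a more basic question: can resampling recover the PR curve at a prevalence that the sample is far too small to exhibit?

Existing approaches do not settle this. Label-efficient evaluation (Marchant & Rubinstein, 2021) needs a pool large enough to contain the false positives. Extreme value extrapolation (Meivar & Avidan, 2026) needs a tail model for the score. One could fit a graphical model to the negatives, but learning it in total variation takes a sample proportional to the dimension (Devroye et al., 2020), and this controls only additive errors.

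We show that the answer is yes when the negatives form a weakly dependent Markov random field, on a known graph of bounded degree and with conditional probabilities bounded below. Order $\log(1/p)$ negatives then suffice. Nothing is assumed about the positives or the scoring function, except that the latter is fixed in advance. The bound does not involve the dimension, so it holds when the field itself cannot be learned. For Ising models we also locate the limit of this phenomenon. The worst-case number of negatives jumps from $\log(1/p)$ to $1/p$ at the tree uniqueness threshold, which is known to govern the mixing of the Gibbs sampler (Mossel & Sly, 2013).

The closest earlier results concern independent or Gaussian coordinates. For independent features one may resample each coordinate separately, which gives the product-form estimator (Kuntz et al., 2022). For fair bits, the analogue of our main inequality for that estimator is the Bonami-Beckner inequality (see O'Donnell, 2014). Klartag & Regev (2011) used hypercontractivity to show that random subspaces measure small subsets of the sphere accurately, and our Gaussian result adapts their idea. Our main contribution is to handle *unknown dependence* in discrete fields. For the different problem of data-dependent probability estimation, where the dimension does matter, see Feldman et al. (2026).

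Section 2 fixes the notation and the models. Section 3 states the minimax rates. Section 4 describes the resampling algorithm and the inequality behind it. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The bipartite framework at a prescribed prevalence

Let $G$ and $H$ be the laws of the positive and negative instances on a feature space $\mathcal X$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $H$ and an independent i.i.d. sample of size $m$ from $G$. The prevalence of interest $p\in(0,1/2]$ is given and need not be related to $m/n$. We write $L=\log(e/p)$.

The scoring function $s:\mathcal X\to\mathbb R$ is measurable, does not depend on the samples, and can be evaluated at any point. At threshold $t$, its recall is $\beta(t)=G(s\ge t)$, its false positive rate is $\alpha(t)=H(s\ge t)$, and its precision is
$$\mathrm{prec}(t)=\Psi(\beta(t),\alpha(t)),\qquad \Psi(\beta,\alpha)=\frac{p\beta}{p\beta+(1-p)\alpha},$$
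with $0/0=0$. The PR curve is $t\mapsto(\beta(t),\mathrm{prec}(t))$.

### 2.2. PR curve estimates and their risk

Fix $\epsilon\in(0,1/2]$. The loss of an estimate is
$$\ell=\sup_{t:\ \beta(t)\ge\epsilon}\Big(|\widehat\beta(t)-\beta(t)|+|\widehat{\mathrm{prec}}(t)-\mathrm{prec}(t)|\Big).$$
For a class $\mathcal H$ of laws of the negatives, the minimax risk is
$$R(\mathcal H)=\sup_s\ \inf_{\text{estimators}}\ \sup_{H\in\mathcal H,\ G}\mathbb E\,\ell .$$
Estimators may depend on $s$, $p$ and $\mathcal H$. All our rates have the form
$$r(v)=\min\Big\{1,\ \sqrt{v/n}+1/\sqrt m\Big\},$$
so that $v$ is the order of the number of negatives required. Constants implied by $\lesssim$ and $\asymp$ may depend on $\epsilon$ and on the parameters $b,\Delta,\kappa,J$ introduced below. They never depend on $n$, $m$, $p$, $s$ or the dimension.

Given an estimate $\widehat H$ of $H$, the *plug-in curve* uses the empirical recall $\widehat\beta$ and $\widehat{\mathrm{prec}}(t)=\Psi(\widehat\beta(t),\widehat H(s\ge t))$. Taking for $\widehat H$ the empirical measure gives the empirical PR curve, whose behavior is an elementary benchmark.

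**Proposition 1** *(No structure) The empirical PR curve always satisfies $\mathbb E\ell\lesssim r(1/p)$. If $\mathcal H$ contains all laws on some two-point set, then $R(\mathcal H)\asymp r(1/p)$.*

### 2.3. Markov fields

Let $\Gamma=(V,E)$ be a known graph with $d$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. Let $\mathcal X=\mathcal A^V$ for a finite alphabet $\mathcal A$, and let $\partial v$ be the set of neighbors of $v$. A set of vertices is *independent* if it contains no edge. We write $\mathrm{KL}$ for the Kullback-Leibler divergence, and consider two assumptions, with $b\in(0,1)$ and $\kappa\ge1$.

**$\mathbf H_1$** The law $H$ is positive. The conditional law of $x_v$ given all other coordinates depends only on $x_{\partial v}$, and $H(x_v\mid x_{\partial v})\ge b$ for all $v$ and $x$.

**$\mathbf H_2$** For every law $\nu$ on $\mathcal X$ and every partition of $V$ into independent sets $V_1,\dots,V_k$,
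$$\mathrm{KL}(\nu\|H)\le\kappa\sum_{j=1}^k\mathbb E_\nu\log\frac{\nu(x_{V_j}\mid x_{V\setminus V_j})}{H(x_{V_j}\mid x_{V\setminus V_j})}.$$

The class of such laws is denoted by $\mathcal M(\Gamma,b,\kappa)$.

Assumption $\mathbf H_2$ is our notion of weak dependence. It is a case of the *block factorization of entropy* of Caputo & Parisi (2021), and product measures satisfy it with $\kappa=1$. Blanca et al. (2022) prove that spectral independence implies block factorization for marginally bounded spin systems of bounded degree. We use their theorem in the following form.

**Bounded influence criterion.** *Let $H$ have pairwise interactions and satisfy $\mathbf H_1$. Suppose that, after conditioning on the values of any set of coordinates,*
$$\sum_{v\ne u}\big\|H(x_v\in\cdot\mid x_u=c)-H(x_v\in\cdot\mid x_u=c')\big\|_{TV}\le\eta$$
*for every free vertex $u$ and all $c,c'\in\mathcal A$. Then $\mathbf H_2$ holds with $\kappa$ depending only on $b,\Delta,\eta$.*

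The Ising class $\mathcal I(\Gamma,J)$ consists of the laws on $\{-1,1\}^V$ of the form
$$H(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),\qquad |J_{uv}|\le J,\quad|h_v|\le1 .$$

## 3. Minimax rates and phase transition

Under weak dependence, $1/p$ may be replaced by its logarithm.

**Theorem 2** *(Logarithmically many negatives) Let $H\in\mathcal M(\Gamma,b,\kappa)$, and let $\widehat H$ be defined by Algorithm 1 below. For every $s$, $G$ and $p$, the plug-in curve satisfies*
$$\mathbb E\ell\lesssim r(L).$$
*If $\mathcal A=\{-1,1\}$, $b\le1/4$ and $d\ge\log_2(1/p)$, then $R(\mathcal M(\Gamma,b,\kappa))\asymp r(L)$.*

The Markov property alone does not give this gain. For Ising models, the next theorem identifies how much dependence can be allowed.

**Theorem 3** *(Phase transition) Let $\Delta\ge3$ and $J>0$. With the supremum taken over all finite graphs of maximum degree at most $\Delta$,*
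$$\sup_\Gamma R(\mathcal I(\Gamma,J))\asymp\begin{cases}r(L)&\text{if }(\Delta-1)\tanh J<1,\\ r(1/p)&\text{if }(\Delta-1)\tanh J>1.\end{cases}$$

Above the threshold, the negatives may have a second phase of probability about $p$, whose weight has almost no effect on observations from the dominant phase. The lower bound uses a single unknown real parameter, on a graph whose size depends on $n$ and $p$.

For Gaussian features no graph is needed, at the price of a second logarithm.

**Theorem 4** *(Gaussian negatives) Let $\mathcal N_d$ be the class of all Gaussian laws on $\mathbb R^d$. For every $d\ge1$, $R(\mathcal N_d)\asymp r(L^2)$.*

**Remark 1** (Scores are not enough) With independent fair bits as features, $s(X)$ can follow any Bernoulli law with a dyadic parameter. A procedure that sees only the observed scores therefore faces the lower bound of Proposition 1. In particular, kernel smoothing of the scores cannot achieve Theorem 2.

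**Remark 2** (Unknown graph) Suppose that the nonzero couplings of the Ising model are bounded away from zero. Then $\Gamma$ can be recovered with probability $1-\delta$ from $O(\log(d/\delta))$ observations (Klivans & Meka, 2017). Using half of the negatives for this, with $\delta=1/n$, preserves the bound $r(L)$ below the threshold once $n$ exceeds a constant multiple of $\log(2d)$.

**Remark 3** (Scope) The gain concerns samples in which positives are overrepresented. If $m\approx np$, the term $1/\sqrt m$ dominates. Moreover, the model is an assumption: a sample of size $n\ll1/p$ cannot exclude a contamination of mass $p$.

## 4. Resampling in the feature space

### 4.1. The grafting bootstrap algorithm

The algorithm builds a synthetic negative $W$ in one pass through the data. Each observation donates a few coordinates, at sites where its neighborhood agrees with that of $W$. Set
$$\theta=\frac{b^\Delta}{3(\Delta+1)},\quad c_0=\frac{\theta b}{4\kappa(\Delta^2+1)},\quad A=\frac{256}{c_0b^8},\quad \tau_i=\frac{b^4}{8}\cdot\frac{A}{A+i-1}. \tag{1}$$

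**Algorithm 1** Grafting bootstrap

1. Set $W=X_1$.
2. For $i=2,\dots,n$:
   - Mark each vertex independently with probability $1/(\Delta+1)$. Let $I$ be the set of marked vertices with no marked neighbor.
   - Let $S=\{v\in I:\ W_{\partial v}=X_{i,\partial v}\}$.
   - For each $v\in S$, independently with probability $\tau_i$, replace $W_v$ by $X_{i,v}$.
3. Output $W$. Let $\widehat H$ be its conditional law given $X_1,\dots,X_n$.

Copying values between matching neighborhoods is the idea behind texture resampling (Levina & Bickel, 2006). Law-preserving exchanges between copies of a spin system appear in Houdayer (2001) and Caputo & Sinclair (2024). Here, grafting only on an independent set makes the law of $W$ exact, and the decreasing rates $\tau_i$ spread its dependence over the whole sample.

### 4.2. Exactness and hypercontractivity

Write $Hf=\int f\,dH$, and let $\|\cdot\|_q$ be the norm of $L^q(H)$.

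**Theorem 5** *(Hypercontractivity of the bootstrap)*

*(i) Under $\mathbf H_1$, the unconditional law of $W$ is $H$. Thus $\mathbb E\widehat Hf=Hf$ for all $f$.*

*(ii) Under $\mathbf H_1$ and $\mathbf H_2$, for all $n$ and all $f\ge0$,*
$$\big(\mathbb E(\widehat Hf)^2\big)^{1/2}\le\|f\|_{1+A/n}.$$
*In particular, if $0\le f\le1$ and $Hf=\alpha>0$, then*
$$\mathrm{Var}(\widehat Hf)\le\alpha^2\big(\alpha^{-2A/n}-1\big). \tag{2}$$

Hence the probability $\alpha$ of any fixed event is estimated without bias, with relative variance $O(\log(1/\alpha)/n)$ as soon as $n\ge\log(1/\alpha)$. The empirical frequency has relative variance $(1-\alpha)/(n\alpha)$.

Finite-sample confidence bands follow by the usual median device.

**Corollary 6** *(Confidence bands) Assume $\mathbf H_1$ and $\mathbf H_2$. Let $\delta\in(0,1)$ and $k=\lceil8\log(2/\delta)\rceil\le n$. Apply Algorithm 1 to $k$ disjoint groups of $\lfloor n/k\rfloor$ negatives, and estimate $\alpha(t)$ by the median of the $k$ estimates. With probability at least $1-\delta$, the resulting curve satisfies $\ell\le C\sqrt{\log(2/\delta)}\,r(L)$, where $C$ depends only on $\epsilon,b,\Delta,\kappa$.*

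**Remark 4** (Monte-Carlo approximation) In practice $\widehat H$ is replaced by the empirical law of $B$ independent runs. The proof of Proposition 1, applied given the data with $\widehat H$ in place of $H$, shows that this adds $O((Bp)^{-1/2})$ to the risk. The saving is therefore in data: this implementation still scores on the order of $1/p$ synthetic instances. The constants in (1) are conservative, and $A$ grows exponentially with $\Delta$.

## 5. Conclusion

When the negatives form a weakly dependent Markov field in the sense of $\mathbf H_1$ and $\mathbf H_2$, a balanced sample determines the PR curve of any fixed scoring function at prevalences exponentially small in the sample size, whatever the dimension. For Ising models of bounded degree, this holds below the uniqueness threshold and fails in the worst case above it. We have not determined the rate at the threshold itself, nor the rate for an unknown graph with arbitrarily weak edges.

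## Appendix - Technical Proofs

We repeatedly use the Gibbs inequality
$$\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\phi. \tag{3}$$

### Proof of Theorem 5

**Part (i).** Suppose that before step $i$, $W$ has law $H$. It is independent of $X_i$. Condition on $I$, on the replacement coins, and on the coordinates of $W$ and $X_i$ outside $I$. Since $I$ is an independent set, the variables $W_v$ and $X_{i,v}$, $v\in I$, are then all independent, with laws $H(\cdot\mid W_{\partial v})$ and $H(\cdot\mid X_{i,\partial v})$. The conditioning determines which sites are replaced, and at those sites the two laws coincide. So $W$ still has law $H$ after the step.

**Part (ii).** We show that each donor lowers the exponent of the norm. Lemma 7 does so on the sites that can be grafted, and Lemmas 8 and 9 transfer the gain to the whole field.

**Lemma 7** *Let $x=(x_v)_{v\in S}$ and $y=(y_v)_{v\in S}$ be independent, with the same product law. Suppose that each factor gives mass at least $b$ to every letter. Let $K_yf(x)$ be the mean of $f$ after each $x_v$ is replaced by $y_v$, independently with probability $\tau$. If*
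$$1<q\le2,\qquad0<\tau\le b^4(q-1)/8,\qquad q'=q-b^4\tau(q-1)/32, \tag{4}$$
*then $\big\|\,\|K_yf\|_{L^q(x)}\big\|_{L^2(y)}\le\|f\|_{L^{q'}(x)}$ for all $f\ge0$.*

*Proof.* Consider one site first. Normalize $\mathbb Ef=1$, so that $0\le f\le1/b$, and put $\sigma^2=\mathrm{Var}f$. Let
$$F(y)=\mathbb E_x\big((1-\tau)f(x)+\tau f(y)\big)^q .$$
On $(0,1/b]$, the second derivative of $z^q$ is at least $b(q-1)$. Jensen's inequality and strong convexity give
$$1\le\mathbb EF\le\mathbb Ef^q-b(q-1)\tau(1-\tau)\sigma^2 .$$
Also, $F$ is a $(2\tau/b)$-Lipschitz function of $f(y)$, so $\mathrm{Var}F\le4\tau^2\sigma^2/b^2$. Using $\mathbb Ef^q\le1/b$, $\tau\le1/2$ and (4),
$$\begin{aligned}\log\|F\|_2&\le\log\mathbb EF+\tfrac12\mathrm{Var}F\\&\le\log\mathbb Ef^q-\tfrac12b^2(q-1)\tau\sigma^2+2\tau^2\sigma^2/b^2\\&\le\log\mathbb Ef^q-\tfrac14b^2(q-1)\tau\sigma^2 .\end{aligned}$$
The norm to be bounded is $\|F\|_{2/q}^{1/q}\le\|F\|_2^{1/q}$. Its logarithm is therefore at most $\log\|f\|_q-b^2(q-1)\tau\sigma^2/8$.

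For $w\in[1,2]$, put $\rho=f^w/\mathbb Ef^w$. Since $\mathbb Ef^w\ge1$,
$$\frac{d}{dw}\log\|f\|_w=\frac{\mathbb E\rho\log\rho}{w^2}\le\mathrm{Var}\rho\le\frac{4\sigma^2}{b^2}.$$
Hence $\log\|f\|_{q'}\ge\log\|f\|_q-b^2(q-1)\tau\sigma^2/8$, which settles the case of one site.

For several sites, write $K_y=K_RK_1$, where $K_1$ acts on the first site and $K_R$ on the rest. Listing iterated norms from the outside in,
$$\begin{aligned}L^2_{y_1}L^2_{y_R}L^q_{x_1}L^q_{x_R}(K_RK_1f)&\le L^2_{y_1}L^q_{x_1}L^2_{y_R}L^q_{x_R}(K_RK_1f)\\&\le L^2_{y_1}L^q_{x_1}L^{q'}_{x_R}(K_1f)\\&\le L^2_{y_1}L^q_{x_1}\big(K_1\|f\|_{L^{q'}(x_R)}\big)\le\|f\|_{q'} .\end{aligned}$$
The four steps use Minkowski's inequality, induction, the triangle inequality and the case of one site. $\square$

Now consider one step of the algorithm, with donor $y\sim H$. Let $\xi=(I,y_{V\setminus I})$, and let $P$ be its law. For fixed $\xi$, the set
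$$S(x)=\{v\in I:\ x_{\partial v}=y_{\partial v}\}$$
depends only on $x_{V\setminus I}$. Let $\mathcal G_\xi$ be the $\sigma$-field on $\mathcal X$ that reveals $x_{V\setminus I}$ and then $x_{I\setminus S(x)}$. Under $H$, given $\mathcal G_\xi$, the coordinates $x_v$, $v\in S$, are independent with laws $H(\cdot\mid x_{\partial v})$.

The next lemma is the main step. It says that the sites of $S$ carry a fixed share of the entropy of $x$, up to the cost of tilting $\xi$ according to $x$.

**Lemma 8** *Let $Q$ be a law of $(x,\xi)$ equivalent to $H\otimes P$. Let $\nu$ be the law of $x$ and $\nu_\xi$ its conditional law given $\xi$. Put*
$$D_\xi=\mathbb E_{\nu_\xi}\log\frac{\nu_\xi(x\mid\mathcal G_\xi)}{H(x\mid\mathcal G_\xi)} .$$
*Then*
$$\mathbb E_QD_\xi+\mathrm{KL}(Q\|\nu\otimes P)\ge c_0\,\mathrm{KL}(\nu\|H).$$

*Proof.* By greedy coloring, partition $V$ into at most $\Delta^2+1$ classes, within each of which all distances are at least 3. Fix a class $V_j$ and order it. For $v\in V_j$, let
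$$\rho_v(x)=\frac{\nu\big(x_v\mid x_{V\setminus V_j},\,(x_w)_{w\in V_j,\,w<v}\big)}{H(x_v\mid x_{\partial v})}\in(0,1/b].$$
By the chain rule, the $j$-th term of the sum in $\mathbf H_2$ equals $\sum_{v\in V_j}\mathbb E_\nu\log\rho_v$.

*Step 1: an i.i.d. subset of $S$.* Fix $x$ and draw $\xi\sim P$. The event $\{v\in S\}$ depends only on the marks in $\{v\}\cup\partial v$ and on $y_{\partial v}$. These neighborhoods are disjoint for $v\in V_j$. We have $P(v\in I)\ge1/(3(\Delta+1))$. By $\mathbf H_1$, the event $y_{\partial v}=x_{\partial v}$ has probability at least $b^\Delta$ given the other coordinates of $y$. So the probability $p_v$ of $\{v\in S\}$, given the corresponding indicators at the earlier vertices of $V_j$, is at least $\theta$.

Take uniform variables $U_v$ on $[0,1]$, independent of each other and of $(x,\xi)$, and set
$$S'=\{v\in S\cap V_j:\ U_v\le\theta/p_v\}.$$
For each $x$, under $P$, the vertices of $V_j$ belong to $S'$ independently with probability $\theta$. Moreover, $S'$ is a function of $\xi$, $U$ and $x_{V\setminus V_j}$ only.

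*Step 2: a test function.* Let
$$T=\prod_{v\in S'}\frac{1+\rho_v(x)}2 .$$
For fixed $\xi$ and $U$, we claim that $\mathbb E_H[T\mid\mathcal G_\xi]=1$. Condition also on $x_{V\setminus V_j}$, which fixes $S'$, and then on all coordinates outside $S'$. Integrate the coordinates of $S'$ in decreasing order. Each $\rho_v$ has mean one in $x_v$ and does not involve later vertices, so the claim follows.

Applying (3) conditionally on $\mathcal G_\xi$ and averaging gives
$$\mathbb E_QD_\xi\ge\mathbb E_Q\log T. \tag{5}$$

*Step 3: change of measure.* Apply (3) conditionally on $x$, in the variables $(\xi,U)$, with $\phi=-\log T$. By Step 1,
$$-\mathbb E_Q\log T\le\mathrm{KL}(Q\|\nu\otimes P)+\sum_{v\in V_j}\mathbb E_\nu\log\Big(1+\theta\,\frac{1-\rho_v}{1+\rho_v}\Big). \tag{6}$$
Fix the conditioning variables in $\rho_v$, and let $\mathbb E'$ integrate $x_v$ against $H(\cdot\mid x_{\partial v})$. Since $\mathbb E'\rho_v=1$, the conditional mean of $(1-\rho_v)/(1+\rho_v)$ under $\nu$ is
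$$\mathbb E'\frac{\rho_v(1-\rho_v)}{1+\rho_v}=-\mathbb E'\frac{(1-\rho_v)^2}{2(1+\rho_v)}\le-\frac b4\,\mathbb E'(1-\rho_v)^2\le-\frac b4\,\mathbb E'\rho_v\log\rho_v .$$
Combining this with (5), (6) and $\log(1+z)\le z$,
$$\mathbb E_QD_\xi+\mathrm{KL}(Q\|\nu\otimes P)\ge\frac{\theta b}4\sum_{v\in V_j}\mathbb E_\nu\log\rho_v .$$
Average over the classes and apply $\mathbf H_2$. $\square$

We convert this into a norm inequality through the duality between entropy and hypercontractivity (Carlen & Cordero-Erausquin, 2009; Nair, 2014).

**Lemma 9** *Let $g\ge0$, $0<u\le1$ and $N(\xi)=\|\mathbb E_H[g\mid\mathcal G_\xi]\|_{1+u}$. Then*
$$\|N\|_{L^2(P)}\le\|g\|_{(1+u)/(1+c_0u)} .$$

*Proof.* By continuity, assume $g>0$. Write $\bar g=\mathbb E_H[g\mid\mathcal G_\xi]$. Define $Q$ by giving $\xi$ the law $P'\propto N^2P$, and giving $x$ the conditional law
$$\nu_\xi=g\,\bar g^{\,u}N^{-(1+u)}H .$$
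Then $D_\xi=\mathbb E_{\nu_\xi}\log(g/\bar g)$. Direct substitution gives
$$(1+u)\log N=(1+u)\mathbb E_{\nu_\xi}\log g-\mathrm{KL}(\nu_\xi\|H)-uD_\xi,$$
$$\log\|N\|_{L^2(P)}=\mathbb E_Q\log N-\tfrac12\mathrm{KL}(P'\|P).$$
Let $M\ge0$ be the mutual information of $x$ and $\xi$ under $Q$. Then
$$\mathbb E_Q\mathrm{KL}(\nu_\xi\|H)=\mathrm{KL}(\nu\|H)+M,\qquad\mathrm{KL}(Q\|\nu\otimes P)=M+\mathrm{KL}(P'\|P).$$
Since $u\le1$ and $u\le(1+u)/2$, these identities and Lemma 8 yield
$$\begin{aligned}(1+u)\log\|N\|_{L^2(P)}&\le(1+u)\mathbb E_\nu\log g-\mathrm{KL}(\nu\|H)-u\big(\mathbb E_QD_\xi+\mathrm{KL}(Q\|\nu\otimes P)\big)\\&\le(1+u)\mathbb E_\nu\log g-(1+c_0u)\mathrm{KL}(\nu\|H).\end{aligned}$$
Conclude by (3) with $\phi=\frac{1+u}{1+c_0u}\log g$. $\square$

**End of the proof.** Let $K_{y,I}$ be the transition kernel of one step with donor $y$, set $I$ and rate $\tau$, and let $\bar K_y=\mathbb E_IK_{y,I}$. Assume (4), and define $u\in(0,1]$ by $1+u=q/q'$.

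Given $\xi$ and $\mathcal G_\xi$, the vectors $x_S$ and $y_S$ satisfy the assumptions of Lemma 7. Minkowski's inequality moves the norm of $L^2(y_I\mid\xi)$ inside the integration over the atoms of $\mathcal G_\xi$. Therefore
$$\big(\mathbb E\big[\|K_{y,I}f\|_q^2\mid\xi\big]\big)^{1/2}\le\big\|\mathbb E_H[f^{q'}\mid\mathcal G_\xi]^{1/q'}\big\|_q=N(\xi)^{1/q'},$$
where $N$ is defined as in Lemma 9 with $g=f^{q'}$. By Jensen's inequality and that lemma,
$$\big(\mathbb E_y\|\bar K_yf\|_q^2\big)^{1/2}\le\|N\|_{L^2(P)}^{1/q'}\le\|f\|_{q/(1+c_0u)} .$$
As $c_0\le1$, we have $q-q/(1+c_0u)\ge c_0qu/(1+u)=c_0(q-q')$. Hence
$$\big(\mathbb E_y\|\bar K_yf\|_q^2\big)^{1/2}\le\|f\|_{q''},\qquad q''-1=(q-1)\big(1-c_0b^4\tau/32\big). \tag{7}$$

Let $\widehat H_i$ be the conditional law of $W$ after step $i$, and put $q_i=1+A/(A+i-1)$. We show by induction that $\mathbb E(\widehat H_if)^2\le\|f\|_{q_i}^2$ for all $f\ge0$. For $i=1$ this is an equality, since $q_1=2$.

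For $i\ge2$, the definitions (1) show that $(q_{i-1},\tau_i)$ satisfies (4) and that $c_0b^4\tau_i/32=1/(A+i-1)$. So (7) holds with $q''=q_i$. Since $X_i$ is independent of $\widehat H_{i-1}$,
$$\mathbb E(\widehat H_if)^2=\mathbb E\big(\widehat H_{i-1}\bar K_{X_i}f\big)^2\le\mathbb E\|\bar K_{X_i}f\|_{q_{i-1}}^2\le\|f\|_{q_i}^2 .$$
Finally, $q_n\le1+A/n$. If $0\le f\le1$, then $\|f\|_q^2\le\alpha^{2/q}\le\alpha^{2-2(q-1)}$, which gives (2). $\blacksquare$

### Proofs of the upper bounds

We first pass from false positive rates to the PR curve. For $U$ uniform on $[0,1]$, let
$$\pi(x,U)=H(s>s(x))+U\,H(s=s(x)).$$
This variable is uniform when $x\sim H$. Let $\widehat F$ be its distribution function when $x\sim\widehat H$, and put
$$\omega(a)=\sup_{0\le a'\le\min(a,1)}|\widehat F(a')-a'|,\qquad\mathcal E=\sum_{k\ge0}\frac{\omega(2^kp)}{4^kp}.$$

**Lemma 10** *For any laws $H$ and $\widehat H$, with $\widehat\alpha(t)=\widehat H(s\ge t)$,*
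$$\sup_{t\in\mathbb R,\ \beta\in[\epsilon,1]}|\Psi(\beta,\widehat\alpha(t))-\Psi(\beta,\alpha(t))|\lesssim\mathcal E .$$
*Consequently, the plug-in curve satisfies $\ell\lesssim\mathcal E+\|\widehat\beta-\beta\|_\infty$.*

*Proof.* The inclusions $\{\pi<\alpha(t)\}\subset\{s\ge t\}\subset\{\pi\le\alpha(t)\}$ give $|\widehat\alpha(t)-\alpha(t)|\le\omega(\alpha(t))$. By the definition of $\mathcal E$,
$$\omega(pz)\le4p\,\mathcal E\max(1,z)^2\qquad(z\ge0).$$
We may assume $0<\mathcal E<1/8$. Put $z=\alpha(t)/p$, $\widehat z=\widehat\alpha(t)/p$ and $z_0=1/(8\mathcal E)$. The difference of precisions is at most
$$\frac{|\widehat z-z|}{\epsilon^2(1+z)(1+\widehat z)} .$$
This is $O(\mathcal E)$ if $z\le1$. It is also $O(\mathcal E)$ if $1<z\le z_0$, because then $|\widehat z-z|\le4\mathcal Ez^2\le z/2$. If $z>z_0$, then $\widehat z\ge\widehat F(pz_0)/p\ge z_0/2$, so both precisions are at most $4/z_0=32\mathcal E$.

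The last assertion is trivial if $\|\widehat\beta-\beta\|_\infty>\epsilon/2$. Otherwise it follows from $|\partial\Psi/\partial\beta|\le1/\beta$. $\square$

By the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality, $\mathbb E\|\widehat\beta-\beta\|_\infty\lesssim m^{-1/2}$. Since $\ell\le2$, it remains only to bound $\mathbb E\mathcal E$.

**Proposition 1.** For the empirical measure, the maximal inequality for the uniform empirical process (Shorack & Wellner, 1986) gives $\mathbb E\omega(a)\lesssim\sqrt{a/n}$. Hence $\mathbb E\mathcal E\lesssim(np)^{-1/2}$.

For the other estimators we use chaining.

**Lemma 11** *Let $\gamma\in\{1,2\}$ and let $\widehat H$ be unbiased. Suppose that*
$$\mathrm{Var}(\widehat Hf)\lesssim\alpha^2\log^\gamma(e/\alpha)/n$$
*whenever $0\le f\le1$ and $\alpha=Hf\ge p/(2n)$. Then $\mathbb E\mathcal E\lesssim\sqrt{L^\gamma/n}$.*

*Proof.* Fix $a\in[p,1]$. For $0\le j\le\lceil\log_2n\rceil$, cut $(0,a]$ into $2^j$ equal intervals. The increment of $\widehat F$ over one of them equals $\widehat Hf$ for some $0\le f\le1$ with $Hf=a2^{-j}$. Bounding a maximum by the root of the sum of squares, the largest increment error at level $j$ has mean at most a constant times
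$$a\,2^{-j/2}\sqrt{(L+j)^\gamma/n}.$$
By unbiasedness, $\widehat F(0)=0$ almost surely. The error at a grid point is thus a sum of at most one increment error per level. Between grid points, monotonicity adds at most $a/n$. Hence $\mathbb E\omega(a)\lesssim a\sqrt{L^\gamma/n}$, and the same bound follows for $a>1$. Sum over $a=2^kp$. $\square$

**Theorem 2.** We may assume $L\le n$. For $\alpha\ge p/(2n)$ we then have $\log(1/\alpha)\lesssim n$. So (2) gives the hypothesis of Lemma 11 with $\gamma=1$.

**Corollary 6.** By Markov's inequality, each group has $\min(1,\mathcal E)\lesssim\sqrt{kL/n}$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the groups with probability at least $1-e^{-k/8}\ge1-\delta/2$. Since $\Psi$ is monotone in $\alpha$, the median inherits their uniform bound on the precision error. The DKW inequality at level $\delta/2$ controls the recall.

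**Theorem 3.** Above the threshold, use Proposition 1. Below it, $\mathbf H_1$ holds with $b=(1+e^{2(\Delta J+1)})^{-1}$, so it suffices to check the bounded influence criterion. We recall the standard argument, based on the recursion of Weitz (2006); see also Chen et al. (2020).

Allow arbitrary real fields $h$, and let $\lambda_u$ be half the log-odds of $x_u$. Flipping the action of $x_u$ on its neighbors one at a time gives
$$\lambda_u=h_u+\sum_{w\in\partial u}\operatorname{artanh}\big(\tanh J_{uw}\,\tanh\lambda'_w\big).$$
Here $\lambda'_w$ is half the log-odds of $x_w$ in an Ising model on $\Gamma-u$, whose fields differ from $h$ by constants. In that graph, $w$ has degree at most $\Delta-1$. Each summand is $(\tanh J)$-Lipschitz in $\lambda'_w$.

By induction on the number of vertices, $\sum_v|\partial\lambda_u/\partial h_v|$ is at most $C_J=(1-(\Delta-1)\tanh J)^{-1}$ when $u$ has degree at most $\Delta-1$. It is therefore at most $1+\Delta C_J$ for any $u$. Moreover,
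$$\partial\lambda_u/\partial h_v=H(x_v=1\mid x_u=1)-H(x_v=1\mid x_u=-1).$$
Conditioning on coordinates only deletes vertices and changes fields. The criterion thus holds with $\eta=1+\Delta C_J$, and Theorem 2 applies.

**Theorem 4.** We may assume $n\ge3$ and $L\le\sqrt n$. Draw $w$ uniformly on the sphere $\{w\in\mathbb R^n:\sum w_i=\sum w_i^2=1\}$. Let $\widehat H$ be the conditional law of $\sum w_iX_i$ given the data. Given $w$, this sum has law $H$, so $\widehat H$ is unbiased. Writing $H$ as an affine image of a standard Gaussian law, we may assume that it is standard.

Given independent weights $w$ and $w'$, the two replicates are jointly Gaussian with correlation $\varrho=\langle w,w'\rangle$. We have $\varrho=1/n+(1-1/n)\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Thus $\mathbb E\varrho=1/n$, and $\sqrt n\varrho$ is sub-Gaussian with an absolute constant.

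Let $0\le f\le1$, $\alpha=Hf\ge p/(2n)$ and $\Lambda=\log(e/\alpha)$, so that $1\le\Lambda\lesssim\sqrt n$. Let $a_k$ be the squared norm of the Hermite component of $f$ of degree $k$. Mehler's formula and Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) give
$$\mathrm{Var}(\widehat Hf)=\sum_{k\ge1}a_k\mathbb E\varrho^k,\qquad\sum_{k\ge0}a_kz^k\le\|f\|_{1+z}^2\le\alpha^2e^{2z\Lambda}\quad(0\le z\le1).$$
The choice $z=1/\Lambda$ gives $a_1\le e^2\Lambda\alpha^2$. The choice $z=\max(|\varrho|,1/\Lambda)$ gives
$$\sum_{k\ge2}a_k|\varrho|^k\le(\varrho/z)^2\alpha^2e^{2z\Lambda}\le\alpha^2\Lambda^2\varrho^2e^{2+2\Lambda|\varrho|}.$$
Taking expectations yields $\mathrm{Var}(\widehat Hf)\lesssim\alpha^2\Lambda^2/n$. Lemma 11 applies with $\gamma=2$. $\blacksquare$

### Proofs of the lower bounds

Take $s$ to be the indicator of a nonempty proper subset $B$ of $\mathcal X$, and consider the threshold $t=1$. We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2).

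Comparing $G(B)=1/2$ with $G(B)=1/2+1/(4\sqrt m)$, for laws supported on two points, gives $R\gtrsim m^{-1/2}$ for every class considered.

Next let $G$ be a point mass in $B$. Suppose that $H_0,H_1\in\mathcal H$ satisfy
$$H_0(B)\in[p/4,p],\qquad H_1(B)\le(1-\gamma)H_0(B),\qquad n\,\mathrm{KL}(H_1\|H_0)\le1. \tag{8}$$
The two precisions then differ by at least a constant times $\gamma$, so $R(\mathcal H)\gtrsim\gamma$. It remains to exhibit such pairs.

**Proposition 1.** Let $\gamma=\frac14\min\{1,(np)^{-1/2}\}$. Take Bernoulli laws with parameters $p/2$ and $(1-2\gamma)p/2$, and $B=\{1\}$. Their divergence is at most $8\gamma^2p/3\le1/(6n)$.

**Theorem 2, and Theorem 3 below the threshold.** Let $k=\lceil\log_2(1/p)\rceil\asymp L$, and let $B$ be the event that $k$ given coordinates all equal 1. Let $H_0$ be uniform. Let $H_1$ be the product law under which these coordinates have mean $-\zeta$, with $\zeta=1/(2\sqrt{nk})$, and the others are fair.

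Both laws belong to the classes in question. We have $\mathrm{KL}(H_1\|H_0)\le k\zeta^2\le1/n$ and $H_1(B)/H_0(B)\le e^{-k\zeta}$. So (8) holds with $\gamma\gtrsim\min\{1,\sqrt{L/n}\}$.

**Theorem 3 above the threshold.** We use the following result of Montanari et al. (2012). Let $\Gamma_d$ be $\Delta$-regular edge expanders that converge locally to the $\Delta$-regular tree; random regular graphs provide such a sequence. Let $H^0$ be the Ising model on $\Gamma_d$ with all couplings equal to $J$ and no field. If $(\Delta-1)\tanh J>1$, then $\bar x=d^{-1}\sum_vx_v$ converges in law to the uniform distribution on $\{-\mu_*,\mu_*\}$, for some $\mu_*>0$.

For fixed $\lambda$, the law $H^\lambda\propto e^{-\lambda\bar x}H^0$ has fields $-\lambda/d$. It therefore belongs to $\mathcal I(\Gamma_d,J)$ for large $d$. With $B=\{\bar x>0\}$,
$$H^\lambda(B)\longrightarrow(1+e^{2\lambda\mu_*})^{-1}.$$
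Choose $\lambda_0$ and $\lambda_1$ so that these limits are $p/2$ and $(1-2\gamma)p/2$, with $\gamma=\frac14\min\{1,(np)^{-1/2}\}$. We have
$$\mathrm{KL}(H^{\lambda_1}\|H^{\lambda_0})=(\lambda_0-\lambda_1)\,\mathbb E_{H^{\lambda_1}}\bar x+\log\frac{\mathbb E_{H^0}e^{-\lambda_0\bar x}}{\mathbb E_{H^0}e^{-\lambda_1\bar x}} .$$
Since $\bar x$ is bounded, this converges to the divergence between the two limiting Bernoulli laws, which is at most $1/(6n)$. Hence (8) holds for large $d$.

**Theorem 4.** Let $H_0$ be standard Gaussian, and let $B=\{x_1\ge a\}$ with $H_0(B)=p/4$. Then $a\ge1$ and $a^2\asymp L$. Obtain $H_1$ by dividing the first coordinate by $1+\zeta$, with $\zeta=1/(2\sqrt n)$. Then $\mathrm{KL}(H_1\|H_0)\le\zeta^2$. The Gaussian hazard rate exceeds $a$ on $[a,\infty)$, so $H_1(B)/H_0(B)\le e^{-\zeta a^2}$. Thus (8) holds with $\gamma\gtrsim\min\{1,L/\sqrt n\}$. $\blacksquare$
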